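# A Short Code-Length Proof of the MDL-PA Movement Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the cumulative model-movement bound of Hurwitz, Raff and Nicholas for the online classifier MDL-PA, with the same hypotheses and constant. An update mixes the true-class model with a point mass, so it shortens one code word and lengthens all the others equally. This observation shows both that the update is optimal and that the total movement is bounded. The only outside fact used is the nonnegativity of KL divergence. We also recover their mistake bound and show that finiteness of the number of mistakes needs no slack assumption.

## 1 Introduction

A probability model is also a code, and changing the model shortens some descriptions at the expense of others. The MDL-PA algorithm of Hurwitz, Raff and Nicholas [6] applies this to online classification. It keeps one model per class. When the true class fails to beat its rivals by a prescribed code-length margin, its model is changed as little as possible in KL divergence. The main guarantee [6, Theorem 2] bounds the sum of these changes.

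The original proof makes two calculations. One solves the projection problem using the KL chain rule, and the other derives an exact identity for the drop of a potential. *Can the bound be read off from the code lengths, without either calculation?* It can. The movement in one round is the average code length saved on data drawn from the new model. A reference model emits the shortened word at least as often, so it saves at least as much. Its total saving cannot exceed the redundancy of the initial code.

This note makes three contributions. **(1)** We obtain the closed-form update from a comparison of two averages (Theorem 1). **(2)** We use the same comparison to prove the movement bound (Theorem 2) and the mistake bound (Corollary 1). These three results carry the same numbers in [6]. **(3)** We strengthen the mistake bound so that it remains finite at zero slack (Corollary 2).

We review earlier arguments in §2, treat the update in §3, give the guarantees in §4, and conclude in §5.

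## 2 Background and related work

**Code lengths.** Let $\mathcal X$ be finite with $|\mathcal X|\ge2$, and use natural logarithms. A full-support distribution $P$ gives $x$ the ideal code length $-\log P(x)$. Write $\mathbb E_Q$ for expectation under $Q$, taken over the support of $Q$. Gibbs' inequality states that

$$D_{\rm KL}(Q\|P):=\mathbb E_Q\log\frac QP\ \ge\ 0,\qquad\text{with equality only if }Q=P. \tag{1}$$

Indeed, $\log u\le u-1$ gives $\mathbb E_Q\log(P/Q)\le P(\operatorname{supp}Q)-1\le0$. Equality forces $P=Q$ on the support of $Q$, and hence everywhere.

**Information projections.** Csiszár [3] proved the Pythagorean inequality for KL projections onto convex sets, and summed its equality case along iterated projections. This is the classical source of movement bounds. The MDL-PA update is a case of Jeffrey's rule, whose KL optimality is well known [4]. Verifying a proposed minimizer by averaging its log-ratio and applying (1) is the standard maximum-entropy argument [1, Chapter 12]. Dymetman [5] develops that method for exponential families, starting from the fact that an expected log-ratio is affine in the moments. Our proof uses the two-valued case of this fact.

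**Online learning.** MDL-PA adapts the Passive-Aggressive rule of Crammer et al. [2]. Kivinen and Warmuth [7] study boosting as a sequence of entropy projections. Accumulating progress and bounding it once at the end is also the pattern of the primal-dual analysis of Shalev-Shwartz and Singer [8]. The observation that rival classes never gain probability at the current instance is from [6, Lemma 2], and we reprove it. No result of these papers is assumed below.

## 3 MDL-PA: updates as mixtures

There are $K\ge2$ classes, each with a full-support prior $P_1^y$ on $\mathcal X$, and a margin $\rho\ge0$. At round $t$ the learner sees $x_t$, predicts a class maximizing $P_t^y(x_t)$ under a fixed tie-breaking rule, and receives the label $y_t$. Put

$$p_t=P_t^{y_t}(x_t),\qquad a_t=e^\rho\max_{j\ne y_t}P_t^j(x_t).$$

If $p_t\ge a_t$, nothing changes. Otherwise $t$ is an *update round*, and the true-class model alone is replaced by

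$$P_{t+1}^{y_t}=\arg\min\big\{D_{\rm KL}(Q\|P_t^{y_t}) : Q\text{ a distribution with }Q(x_t)\ge a_t\big\}. \tag{2}$$

We write $D_{\rm bin}(a\|p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$.

Suppose that $0<p_t<a_t<1$ and that $P=P_t^{y_t}$ has full support. Mix in just enough of the point mass at $x_t$ to raise its probability to $a_t$:

$$P'=(1-\varepsilon)P+\varepsilon\,\mathbf 1_{x_t},\qquad \varepsilon=\frac{a_t-p_t}{1-p_t}\in(0,1). \tag{3}$$

Call $s_t=\log(P'/P)$ the *saving* in code length. It is positive at $x_t$ and equals the negative constant $\log(1-\varepsilon)$ elsewhere. Its average under a distribution $Q$ is therefore an increasing function of $Q(x_t)$ alone. Since $P'(x_t)=a_t$,

$$Q(x_t)\ge a_t\quad\Longrightarrow\quad \mathbb E_Q\,s_t\ \ge\ \mathbb E_{P'}\,s_t=D_{\rm KL}(P'\|P)=D_{\rm bin}(a_t\|p_t). \tag{4}$$

The two equalities are the definitions, because $1-\varepsilon=(1-a_t)/(1-p_t)$.

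**Theorem 1** (Closed-form update). *If $0<p_t<a_t<1$, then $P'$ is the unique solution of (2). Thus the update gives $x_t$ probability $a_t$ and multiplies every other probability by $(1-a_t)/(1-p_t)$.*

The proof is one application of (4); see Appendix A.1.

### 3.1 Comparison with earlier arguments

Table 1 compares our proof with that of [6] and with the shortest self-contained alternative we know, which specializes the exponential-family identity of [5, Corollary 3]. Both of those compute the exact gap in (4) and then check its sign. We need only know which of the two values of $s_t$ is larger.

Table 1: Ingredients of three proofs of the movement bound.

| | Hurwitz et al. [6] | Via exponential families | This note |
|---|---|---|---|
| Optimality of the update | Chain rule, monotonicity of $D_{\rm bin}$, a boundary case | Three-point identity | Comparison (4) |
| One-round bound | Exact potential-drop identity | Three-point identity | Comparison (4) |
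| Auxiliary objects | Conditional distributions, log odds ratio, potential | Natural parameter, log-partition function, moments | Mixing weight, saving |

Inequality (4) is equivalent to the Pythagorean inequality for the constraint in (2). One could instead invoke Csiszár's general theorem. That would move the work into its proof, which differentiates the divergence along a segment. One would also still need the form of the update to control the targets $a_t$.

## 4 Theoretical Analysis

We use the hypotheses of [6] without change.

**Assumption 1** (Separability with slack $\delta\ge0$). *No instance appears in the stream with two different labels. The full-support priors satisfy $\max_{y,x}P_1^y(x)<e^{-\rho}$. There are distributions $R^y$, not necessarily of full support, such that every pair $(x,y)$ in the stream satisfies*

$$R^y(x)\ge e^\rho\max_{j\ne y}P_1^j(x)+\delta .$$

Let $\mathcal U_T$ be the set of update rounds up to time $T$, and let $\Phi_1=\sum_yD_{\rm KL}(R^y\|P_1^y)$.

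**Theorem 2** (Cumulative model movement). *Suppose Assumption 1 holds, with $\delta=0$ allowed. Then every update is well defined, every model has full support, and for every $T$,*

$$\sum_{t\in\mathcal U_T}D_{\rm bin}(a_t\|p_t)\le\Phi_1 .$$

*Proof.* Inductively, each $P_t^j$ is a mixture of its prior, with positive weight, and point masses at instances labelled $j$. So it has full support, and $P_t^j(x_t)\le P_1^j(x_t)$ for $j\ne y_t$. Assumption 1 then gives

$$a_t<1\qquad\text{and}\qquad R^{y_t}(x_t)\ge a_t+\delta, \tag{5}$$

and Theorem 1 carries the induction to round $t+1$.

Fix a class $y$ and sum over the rounds $t\in\mathcal U_T$ with $y_t=y$. By (5), we may take $Q=R^y$ in (4). Successive savings add, so

$$\sum_t D_{\rm bin}(a_t\|p_t)\ \le\ \sum_t\mathbb E_{R^y}\,s_t\ =\ \mathbb E_{R^y}\log\frac{P_{T+1}^y}{P_1^y}\ \le\ \mathbb E_{R^y}\log\frac{R^y}{P_1^y}, \tag{6}$$

where the last step is (1). Now sum over $y$. ∎

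The one outside fact used, $D_{\rm KL}\ge0$, is itself a special case of Theorem 2. To see this, take an empty stream, $\rho=0$, and the same prior and reference for every class.

Let $M_T$ be the number of prediction mistakes in the first $T$ rounds.

**Corollary 1** (Finite mistake bound). *If Assumption 1 holds with $\delta>0$ and $\rho>0$, then $M_T\le\Phi_1/(\delta\rho)$ for every $T$.*

See Appendix A.2 for the proof.

Estimating the saving directly removes the need for positive slack. Let $\beta$ be the minimum of $e^\rho\max_{j\ne y}P_1^j(x)$ over the pairs $(x,y)$ in a nonempty stream. It is positive because $\mathcal X$ is finite and the priors have full support.

**Corollary 2** (Mistake bound without slack). *If Assumption 1 holds with $\delta\ge0$ and $\rho>0$, then for every $T$,*

$$M_T\le\frac{\Phi_1}{\delta\rho+\beta\,(\rho-1+e^{-\rho})}<\infty .$$

See Appendix A.3 for the proof. None of the earlier results depends on this one.

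## 5 Conclusion

An MDL-PA update changes code lengths by a function with only two values. Comparing averages of this function identifies the projection, and adding those averages over time bounds both the movement and the number of mistakes.

## A Proofs

### A.1 Proof of Theorem 1

The distribution $P'$ is feasible. For any other feasible $Q$, (1) and (4) give

$$D_{\rm KL}(Q\|P)=D_{\rm KL}(Q\|P')+\mathbb E_Q\,s_t>D_{\rm KL}(P'\|P).$$

If $P$ has zeros, apply this on its support, since any $Q$ with mass outside it has infinite divergence. ∎

### A.2 Proof of Corollary 1

By (6), the numbers $\mathbb E_{R^{y_t}}s_t$ for $t\in\mathcal U_T$ sum to at most $\Phi_1$. They are nonnegative by (4) and (1).

On a mistake, $a_t\ge e^\rho p_t>p_t$, so an update occurs and $s_t(x_t)\ge\rho$. The two values of $s_t$ therefore differ by at least $\rho$. By (5), $R^{y_t}$ puts at least $\delta$ more mass on the larger value than $P'$ does. Hence

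$$\mathbb E_{R^{y_t}}s_t\ge\mathbb E_{P'}s_t+\delta\rho\ge\delta\rho,$$

and $M_T\,\delta\rho\le\Phi_1$. ∎

### A.3 Proof of Corollary 2

On a mistake round, write $r=R^{y_t}(x_t)$ and $\ell=\log(a_t/p_t)\ge\rho$. Using $\log u\le u-1$ and $0\le1-r\le1-a_t$,

$$(1-r)\log\frac{1-p_t}{1-a_t}\le a_t-p_t=a_t(1-e^{-\ell}).$$

Since $a_t\le r-\delta$ by (5),

$$\mathbb E_{R^{y_t}}s_t\ \ge\ r\ell-a_t(1-e^{-\ell})\ \ge\ \delta\ell+(r-\delta)(\ell-1+e^{-\ell}).$$

Assumption 1 gives $r-\delta\ge\beta$, and $u-1+e^{-u}$ is positive and increasing for $u>0$. So each mistake contributes at least $\delta\rho+\beta(\rho-1+e^{-\rho})$ to the sum of nonnegative terms in A.2, which is at most $\Phi_1$. ∎

## B Limitations

The original proof is already elementary, and ours rests on the same underlying inequality. The simplification is that one comparison replaces its two calculations; we claim no new general principle.

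Assumption 1 remains restrictive, and the mistake bounds can be large. For uniform priors, for example, $\beta=e^\rho/|\mathcal X|$. All results concern the exact update (2), and none covers the compression-dictionary approximation used in the experiments of [6].
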